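# Convex quadratic optimization with one-parameter simultaneous perturbation: A short proof of the optimal partition theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a convex quadratic optimization problem in standard form whose right-hand side and linear objective term depend affinely on the same real parameter. Ghaffari Hadigheh, Romanko and Terlaky described this problem on the set of parameter values where both it and its dual are feasible. That set splits into finitely many points and open intervals with constant optimal partition, and the optimal value is continuous and piecewise quadratic on it. Linear problems give the one-sided derivatives, and an auxiliary quadratic problem gives the partition on the next interval. We give a short proof of this theorem, without assuming nondegeneracy, strict convexity or interior feasible points. Besides standard duality and the closedness of projections of polyhedra, it uses only the Taylor expansion of the objective and moves along line segments. We also show by example that, contrary to a further assertion of those authors, the optimal value can be smooth at a transition point.

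*Key words:* Parametric quadratic optimization, optimal partition, invariancy interval, transition point.

## 1. Introduction

The subject of this paper is a Convex Quadratic Optimization (CQO) problem in which one parameter $\lambda$ moves both the right-hand side and the linear term of the objective. Let $\phi(\lambda)$ be the optimal value. Let $\Lambda$, assumed nonempty, be the set of values of $\lambda$ for which the problem and its dual are feasible. The main result of Ghaffari Hadigheh, Romanko and Terlaky (2007), cited below as GRT, has four parts.

- **(A)** $\Lambda$ is a closed interval. Each optimal partition occurs either at a single point or on an open interval, whose endpoints are given by two Linear Optimization (LO) problems (GRT, Lemma 1 and Theorems 2 and 5).
- **(B)** $\phi$ is continuous on $\Lambda$ and quadratic on each of these intervals, with explicit coefficients (GRT, Theorem 7 and Corollaries 8 and 9).
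- **(C)** The one-sided derivatives of $\phi$ are obtained from LO problems over the optimal sets (GRT, Theorem 10).
- **(D)** Any optimal solution of these LO problems, followed by one auxiliary quadratic problem, determines the partition on the adjacent interval, if there is one (GRT, Lemma 12 and Theorem 15).

We prove all four parts in their original generality.

Piecewise quadratic value functions go back to Markowitz (1956). Splitting the optimality conditions into finitely many polyhedra is the classical way to obtain them; see Bank et al. (1982), and Lee, Li and Pham (2026, Claim 3.2) for a recent version. We use this device too. On its own it does not yield the statements about optimal partitions.

The optimal partition approach to parametric LO is developed in Adler and Monteiro (1992) and Roos, Terlaky and Vial (2006). There, with one vector perturbed, the derivative problem is already used to pass to the next interval. Berkelaar et al. (1996) and Berkelaar, Roos and Terlaky (1997) treated CQO with one perturbed vector, and the auxiliary problem in (D) originates in their work. Formulas of type (C) go back to Mills (1956) and Williams (1963) for LO. GRT take theirs from the conic theory of Yildirim (2004). Related directional problems appear in Ralph and Dempe (1995) for nonlinear optimization, and in Pang and Sun (2008) for affine variational inequalities with nonisolated solutions.

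The main simplification here concerns (C) and (D). GRT first import (C). They then use continuity and a limit of difference quotients to derive four auxiliary equalities, from which they deduce that two complementarity products vanish. We reverse this order. For *every* optimal solution, those two products equal, up to a positive factor, its optimality gaps in the two derivative problems; see (9) below. This one observation proves (C) and identifies the whole solution set of the derivative problems. Part (D) then follows without the dual of the auxiliary problem. In addition, (A) reduces to one translation of a solution, and the formula in (B) is obtained on closed intervals from the start. Closedness of $\Lambda$ and continuity of $\phi$ therefore become immediate.

Two other statements of GRT should be mentioned. Their Theorem 13 proposes further LO problems for the second derivatives. We neither use nor reprove it, because the problem in (D) already supplies these derivatives. Their Theorem 14 lists four conditions as equivalent. We prove the equivalence of the first three and disprove their equivalence with the fourth.

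Section 2 fixes the notation and lists the results that we quote. Section 3 contains the expansion of the objective. Parts (A)–(D) are proved in Section 4 as Theorems 2, 4, 5 and 6. Section 5 treats the linear case, Section 6 gives the counterexample, and Section 7 concludes.

## 2. Preliminaries

Let $A\in\mathbb R^{m\times n}$, and let $Q\in\mathbb R^{n\times n}$ be symmetric and positive semidefinite. Given $b,\triangle b\in\mathbb R^m$ and $c,\triangle c\in\mathbb R^n$, put

$$b_\lambda=b+\lambda\triangle b,\qquad c_\lambda=c+\lambda\triangle c,\qquad f_\lambda(x)=c_\lambda^Tx+\tfrac12x^TQx .$$

We write $\|v\|_Q^2=v^TQv$ and $\sigma(v)=\{i:v_i>0\}$. The primal and dual problems are

$$(QP_\lambda)\qquad \min\{f_\lambda(x):\ Ax=b_\lambda,\ x\ge0\},$$

$$(QD_\lambda)\qquad \max\{b_\lambda^Ty-\tfrac12u^TQu:\ A^Ty+s-Qu=c_\lambda,\ s\ge0\}.$$

The optimal value $\phi(\lambda)$ of $(QP_\lambda)$ is $+\infty$ if that problem is infeasible and $-\infty$ if it is unbounded. Throughout, the set $\Lambda$ on which both problems are feasible is assumed nonempty.

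We quote two standard facts. Neither involves varying the data.

- **Duality** (Frank and Wolfe 1956, Dorn 1960). If a CQO problem and its dual are feasible, both have optimal solutions and their optimal values agree. If only the primal is feasible, it is unbounded. The case $Q=0$ is LO duality.
- **Projection** (see Schrijver 1986). A projection of a polyhedron is a polyhedron, and hence is closed.

For a triple $z=(x,y,s)$ let $Lz=(Ax,\ A^Ty+s-Qx)$. Decorations on $z$ carry over to its components. Define

$$Z_\lambda=\{z:\ Lz=(b_\lambda,c_\lambda),\ x\ge0,\ s\ge0,\ x^Ts=0\}.$$

The duality gap of feasible solutions $x$ and $(u,y,s)$ is $x^Ts+\frac12\|x-u\|_Q^2$. So both are optimal exactly when $x^Ts=0$ and $Qx=Qu$. It follows that $Z_\lambda$ is nonempty exactly for $\lambda\in\Lambda$. Its elements are then obtained by pairing any primal optimal $x$ with the part $(y,s)$ of any dual optimal solution. In particular $Z_\lambda$ is convex, and

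$$(x,y',s')\in Z_\lambda,\qquad x^Ts'=0,\qquad Qx=Qx'\qquad\text{for all } z,z'\in Z_\lambda. \tag{1}$$

For $\lambda\in\Lambda$, the *optimal partition* $\pi(\lambda)=(\mathcal B,\mathcal N,\mathcal T)$ is given by

$$\mathcal B=\bigcup_{z\in Z_\lambda}\sigma(x),\qquad \mathcal N=\bigcup_{z\in Z_\lambda}\sigma(s),\qquad \mathcal T=\{1,\dots,n\}\setminus(\mathcal B\cup\mathcal N).$$

The sets $\mathcal B$ and $\mathcal N$ are disjoint by (1). Averaging finitely many solutions gives a *maximally complementary* one, that is, a $z\in Z_\lambda$ with $\sigma(x)=\mathcal B$ and $\sigma(s)=\mathcal N$.

To a partition $\pi=(\mathcal B,\mathcal N,\mathcal T)$ we attach the linear space

$$V_\pi=\{z:\ x_{\mathcal N\cup\mathcal T}=0,\ s_{\mathcal B\cup\mathcal T}=0\}.$$

Directly from the definitions,

$$Z_\lambda\subseteq V_{\pi(\lambda)},\qquad\text{and}\qquad x^Ts'=0\ \text{ for all } z,z'\in V_\pi. \tag{2}$$

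## 3. The Objective Function under Simultaneous Perturbation

The following lemma contains the algebra that we need. Its first identity is Taylor's formula at an optimal solution. The second also appears in the proof of Theorem 15 of GRT. Directions are always written as $d=(\xi,\eta,\rho)$.

**Lemma 1** *If $z\in Z_\lambda$, $t\in\mathbb R$ and $Ax'=b_{\lambda+t}$, then*

$$f_{\lambda+t}(x')-\phi(\lambda)=t(\triangle c^Tx'+\triangle b^Ty)+s^Tx'+\tfrac12\|x'-x\|_Q^2. \tag{3}$$

*If $Ld=(\triangle b,\triangle c)$, then*

$$\xi^T\rho=\triangle c^T\xi-\triangle b^T\eta+\xi^TQ\xi. \tag{4}$$

**Proof:** The gradient of $f_\lambda$ at $x$ is $A^Ty+s$, and $(A^Ty+s)^T(x'-x)=t\triangle b^Ty+s^Tx'$. Expanding $f_\lambda(x')$ about $x$ and adding $t\triangle c^Tx'$ gives (3). Multiplying $\rho=\triangle c-A^T\eta+Q\xi$ by $\xi^T$ gives (4). ∎

## 4. Properties of the Optimal Partition and the Optimal Value

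### 4.1. *Invariancy Intervals and Quadratic Pieces*

Let $\pi=(\mathcal B,\mathcal N,\mathcal T)$ be the optimal partition at some point of $\Lambda$, and put

$$\begin{aligned}
\mathcal O(\pi)&=\{\lambda\in\Lambda:\ \pi(\lambda)=\pi\},\\
D_\pi&=\{d\in V_\pi:\ Ld=(\triangle b,\triangle c)\},\\
P_\pi&=\{(\lambda,z):\ z\in V_\pi,\ Lz=(b_\lambda,c_\lambda),\ x_{\mathcal B}\ge0,\ s_{\mathcal N}\ge0\},\\
P_\pi^\circ&=\{(\lambda,z)\in P_\pi:\ x_{\mathcal B}>0,\ s_{\mathcal N}>0\}.
\end{aligned}$$

By (2), the polyhedron $P_\pi$ consists of the pairs $(\lambda,z)$ with $z\in Z_\lambda\cap V_\pi$. Let $\Lambda(\pi)$ and $\overline\Lambda(\pi)$ be the projections of $P_\pi^\circ$ and $P_\pi$, respectively, onto the $\lambda$-axis. We begin with part (A).

**Theorem 2** *For every optimal partition $\pi$ we have $\mathcal O(\pi)=\Lambda(\pi)$. This set is a single point if $D_\pi=\emptyset$ and an open interval otherwise. Its closure is $\overline\Lambda(\pi)$, so its endpoints, possibly infinite, are found by minimizing and maximizing $\lambda$ over $P_\pi$. The set $\Lambda$ is a closed interval and is the disjoint union of the finitely many sets $\mathcal O(\pi)$.*

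**Proof:** Maximally complementary solutions show that $\mathcal O(\pi)\subseteq\Lambda(\pi)$. Fix one such solution $z^0$, at a point $\lambda_0\in\mathcal O(\pi)$.

For the reverse inclusion, let $(\lambda,z)\in P_\pi^\circ$ and $z'\in Z_\lambda$. By (1), $x'_{\mathcal N}=0$ and $s'_{\mathcal B}=0$. For small $\varepsilon>0$, the translate $\hat z=z^0+\varepsilon(z'-z)$ satisfies $L\hat z=Lz^0$ and

$$\hat x_{\mathcal B}>0,\quad \hat s_{\mathcal B}=0,\qquad \hat x_{\mathcal N}=0,\quad \hat s_{\mathcal N}>0,\qquad (\hat x_{\mathcal T},\hat s_{\mathcal T})=\varepsilon(x'_{\mathcal T},s'_{\mathcal T}).$$

Hence $\hat z\in Z_{\lambda_0}\subseteq V_\pi$, which forces $z'\in V_\pi$. Thus $Z_\lambda\subseteq V_\pi$. Since $\sigma(x)=\mathcal B$ and $\sigma(s)=\mathcal N$, we get $\pi(\lambda)=\pi$.

The set $\Lambda(\pi)$ is convex. If it has two points, the difference quotient of corresponding triples lies in $D_\pi$. If $d\in D_\pi$, every point of $P_\pi^\circ$ stays in $P_\pi^\circ$ after a short step along $\pm(1,d)$, so $\Lambda(\pi)$ is open.

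Every point of $P_\pi$ is a limit of points of $P_\pi^\circ$, along the segment to $(\lambda_0,z^0)$. The projection $\overline\Lambda(\pi)$ of $P_\pi$ is closed, so it is the closure of $\Lambda(\pi)$.

Finally, $\Lambda$ is convex because the primal and dual constraints are jointly linear in $\lambda$ and the variables. There are at most $3^n$ partitions, so $\Lambda$ is a finite union of the closed sets $\overline\Lambda(\pi)$. ∎

The open sets $\mathcal O(\pi)$ are the *invariancy intervals*. The finite endpoints of the sets $\overline\Lambda(\pi)$ are the *transition points*.

**Remark 3** An invariancy interval contains no transition point, since it is open and disjoint from the other sets $\mathcal O(\pi')$. So for $\pi=\pi(\lambda^*)$ the following are equivalent: $D_\pi=\emptyset$; $\Lambda(\pi)=\{\lambda^*\}$; $\lambda^*$ is a transition point. These are the first three conditions in Theorem 14 of GRT.

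Part (B) is expressed through the linear function $\gamma(z)=\triangle c^Tx+\triangle b^Ty$.

**Theorem 4** *Let $\mathcal O(\pi)$ be an invariancy interval. On its closure, $\phi$ agrees with a polynomial $q_\pi$ of degree at most two, and*

$$q_\pi'(\lambda)=\gamma(z)\ \text{ for all }(\lambda,z)\in P_\pi,\qquad q_\pi''=\gamma(d)\ \text{ for all } d\in D_\pi. \tag{5}$$

*Consequently, $\phi$ is continuous and piecewise quadratic on $\Lambda$.*

**Proof:** Take $(\lambda,z),(\lambda',z')\in P_\pi$ with $\lambda\neq\lambda'$, and let $d=(z'-z)/(\lambda'-\lambda)\in D_\pi$. For $t$ between $0$ and $\lambda'-\lambda$, endpoints included, convexity of $P_\pi$ gives $z+td\in Z_{\lambda+t}$. By (2), $s^T(x+t\xi)=0$ and $\xi^T\rho=0$. Hence (3), applied to $x+t\xi$, and then (4) give

$$\begin{aligned}\phi(\lambda+t)&=\phi(\lambda)+t\gamma(z)+t^2\big(\triangle c^T\xi+\tfrac12\xi^TQ\xi\big)\\&=\phi(\lambda)+t\gamma(z)+\tfrac12t^2\gamma(d).\end{aligned} \tag{6}$$

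So $\phi$ is a polynomial of degree at most two on every compact subinterval of $\overline\Lambda(\pi)$, and therefore on all of it.

Every point of $P_\pi$ can serve as $(\lambda,z)$. Every $d\in D_\pi$ arises by a short step from a point of $P_\pi^\circ$. Thus (6) proves (5). Continuity follows because $\Lambda$ is a finite union of closed sets on each of which $\phi$ is a polynomial. ∎

In particular, let $z^1,z^2$ be any solutions at points $\lambda_1<\lambda_2$ of one invariancy interval. Then $q_\pi''=\gamma(z^2-z^1)/(\lambda_2-\lambda_1)$. So $\phi$ is strictly convex, linear or strictly concave there according as $\gamma(z^2-z^1)$ is positive, zero or negative.

### 4.2. *Derivatives and the Partition on the Adjacent Interval*

We treat the right-hand side of a point. The left-hand statements follow on replacing $(\lambda,\triangle b,\triangle c)$ by its negative, which interchanges max and min in (8) below.

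Let $\lambda^*\in\Lambda$ with $\lambda^*<\sup\Lambda$. By Theorem 2 there are a partition $\bar\pi=(\overline{\mathcal B},\overline{\mathcal N},\overline{\mathcal T})$ and a number $t>0$ such that $(\lambda^*,\lambda^*+t]\subseteq\mathcal O(\bar\pi)$. In particular,

$$Z_{\lambda^*+\varepsilon}\subseteq V_{\bar\pi}\qquad\text{for }0<\varepsilon\le t. \tag{7}$$

Fix a maximally complementary solution $\bar z$ at $\bar\lambda=\lambda^*+t$. It is used only in the proofs. The next theorem gives part (C) together with the solution set of the derivative problems.

**Theorem 5** *If $\lambda^*\in\Lambda$ and $\lambda^*<\sup\Lambda$, then*

$$\phi'_+(\lambda^*)=\max_{z\in Z_{\lambda^*}}\triangle b^Ty+\min_{z\in Z_{\lambda^*}}\triangle c^Tx. \tag{8}$$

*The triples attaining both extrema form exactly the nonempty set $Z_{\lambda^*}\cap V_{\bar\pi}$.*

**Proof:** For $z\in Z_{\lambda^*}$, apply (3) once at $z$ and once at $\bar z$:

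$$\begin{aligned}
\phi(\bar\lambda)-\phi(\lambda^*)&=\big[\bar x^Ts+t\triangle b^Ty\big]+t\triangle c^T\bar x+\tfrac12\|\bar x-x\|_Q^2,\\
\phi(\lambda^*)-\phi(\bar\lambda)&=\big[\bar s^Tx-t\triangle c^Tx\big]-t\triangle b^T\bar y+\tfrac12\|\bar x-x\|_Q^2.
\end{aligned}$$

By (1), $Qx$ is constant on $Z_{\lambda^*}$, and hence so is $\|\bar x-x\|_Q^2$. Therefore both brackets are constant on $Z_{\lambda^*}$.

The set $Z_{\lambda^*}\cap V_{\bar\pi}$ is nonempty, because $\lambda^*\in\overline\Lambda(\bar\pi)$ by Theorem 2. Let $z^0$ be any element of it. By (2), $\bar x^Ts^0=\bar s^Tx^0=0$. Comparing the brackets at $z$ and $z^0$ gives

$$t\,\triangle b^T(y^0-y)=\bar x^Ts\ge0,\qquad t\,\triangle c^T(x-x^0)=\bar s^Tx\ge0. \tag{9}$$

Thus $z^0$ attains both extrema. Their sum is $\gamma(z^0)$, which equals $\phi'_+(\lambda^*)$ by (5).

Conversely, if $z$ attains both extrema, then $\bar x^Ts=\bar s^Tx=0$ by (9). The midpoint of $z$ and $\bar z$ is then complementary, so it lies in $Z_{\lambda^*+t/2}\subseteq V_{\bar\pi}$. Since $\bar z\in V_{\bar\pi}$, also $z\in V_{\bar\pi}$. ∎

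For part (D), let $z^*$ be any triple attaining both extrema in (8), and put $I=\{i:x_i^*=s_i^*=0\}$. The auxiliary self-dual problem of GRT is

$$\begin{aligned}\min_{d}\{\,\triangle c^T\xi-\triangle b^T\eta+\xi^TQ\xi:\ \ &Ld=(\triangle b,\triangle c),\\ &\xi_{\sigma(s^*)}=0,\ \ \rho_{\sigma(x^*)}=0,\ \ \xi_I\ge0,\ \ \rho_I\ge0\,\}.\end{aligned} \tag{10}$$

An optimal solution of (10) is maximally complementary if the supports of its sign-constrained parts $\xi_I$ and $\rho_I$ contain those of every optimal solution.

**Theorem 6** *Let $\lambda^*\in\Lambda$ with $\lambda^*<\sup\Lambda$, and let $z^*$ attain both extrema in (8). Then (10) has optimal value zero and has a maximally complementary solution. Every such solution satisfies*

$$\overline{\mathcal B}=\sigma(x^*)\cup\sigma(\xi),\qquad \overline{\mathcal N}=\sigma(s^*)\cup\sigma(\rho), \tag{11}$$

*and $\overline{\mathcal T}$ consists of the remaining indices. Moreover, $\phi''_+(\lambda^*)=\gamma(d)$ for every optimal solution $d$ of (10).*

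**Proof:** By (4), the objective value of a feasible $d$ is $\xi^T\rho=\xi_I^T\rho_I\ge0$.

Theorem 5 gives $z^*\in V_{\bar\pi}$, so $\bar d=(\bar z-z^*)/t$ lies in $D_{\bar\pi}$. This direction is feasible for (10), because $\sigma(x^*)\subseteq\overline{\mathcal B}$, $\sigma(s^*)\subseteq\overline{\mathcal N}$ and $(\bar\xi_I,\bar\rho_I)=(\bar x_I,\bar s_I)/t\ge0$. Its value is zero by (2), so it is optimal.

Now let $d$ be any optimal solution, so that $\xi_I^T\rho_I=0$. For small $\varepsilon>0$, the vectors $x^*+\varepsilon\xi$ and $s^*+\varepsilon\rho$ are nonnegative and complementary on each of $\sigma(x^*)$, $\sigma(s^*)$ and $I$. Hence $z^*+\varepsilon d\in Z_{\lambda^*+\varepsilon}$, and (7) gives $d\in D_{\bar\pi}$. This proves $\phi''_+(\lambda^*)=\gamma(d)$, by (5), and the inclusions "$\supseteq$" in (11).

For $\bar d$ both inclusions are equalities, since $\bar z=z^*+t\bar d$. The right-hand sides of (11) are the disjoint unions $\sigma(x^*)\cup\sigma(\xi_I)$ and $\sigma(s^*)\cup\sigma(\rho_I)$. So $\bar d$ is maximally complementary, and every maximally complementary solution gives equality as well. ∎

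### 4.3. *The End of the Domain and the Algorithm*

It remains to interpret (8) at the right endpoint of $\Lambda$, where the right derivative is infinite. This also provides a stopping test.

**Lemma 7** *Suppose that $\Lambda$ has a largest element $\lambda^*$. Put $\alpha=\sup\triangle b^Ty$ and $\beta=\inf\triangle c^Tx$, both over $Z_{\lambda^*}$. If $\alpha=+\infty$, then $\phi=+\infty$ to the right of $\lambda^*$. Otherwise $\beta=-\infty$, and $\phi=-\infty$ immediately to the right of $\lambda^*$. Thus (8) remains valid with the convention $\infty-\infty=+\infty$.*

**Proof:** If $x'$ is feasible for $(QP_{\lambda^*+t})$ with $t>0$, then (3) gives $t\alpha\le f_{\lambda^*}(x')-\phi(\lambda^*)$. This proves the first claim.

Now let $\alpha$ be finite, and fix $z\in Z_{\lambda^*}$. By (1),

$$\begin{aligned}
\alpha&=\sup\{\triangle b^Ty':\ A^Ty'+s'=c_{\lambda^*}+Qx,\ s'\ge0,\ s'_{\sigma(x)}=0\},\\
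\beta&=\inf\{\triangle c^Tx':\ Ax'=b_{\lambda^*},\ Qx'=Qx,\ x'\ge0,\ x'_{\sigma(s)}=0\}.
\end{aligned}$$

LO duality for the first problem gives $\xi$ with $A\xi=\triangle b$ and $\xi_i\ge0$ for $i\notin\sigma(x)$. So $x+\varepsilon\xi$ is primal feasible at $\lambda^*+\varepsilon$ for all small $\varepsilon>0$. As $\lambda^*+\varepsilon\notin\Lambda$, the dual is infeasible there, and $\phi(\lambda^*+\varepsilon)=-\infty$.

If $\beta$ were finite, LO duality for the second problem would give $(v,\eta,\rho)$ with $A^T\eta+\rho-Qv=\triangle c$ and $\rho_i\ge0$ for $i\notin\sigma(s)$. Then $z+\varepsilon(v,\eta,\rho)$ would be dual feasible at $\lambda^*+\varepsilon$ for small $\varepsilon>0$, a contradiction. ∎

This completes the proof of (A)–(D). It also justifies the algorithm of GRT, which starts from any optimal partition $\pi$ and repeats three steps.

1. Maximize $\lambda$ over $P_\pi$. Stop if this problem is unbounded. Otherwise let $(\lambda^*,\hat z)$ be optimal.
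2. Minimize $\triangle c^Tx-\triangle b^Ty$ over $Z_{\lambda^*}$. Stop if this problem is unbounded. Otherwise let $z^*$ be optimal.
3. Find a maximally complementary solution of (10), and replace $\pi$ by the partition (11).

Step 2 is an LO problem, because (1) gives

$$Z_{\lambda^*}=\{z:\ Lz=L\hat z,\ x,s\ge0,\ Qx=Q\hat x,\ \hat s^Tx=\hat x^Ts=0\}.$$

Since $x$ and $(y,s)$ vary independently in $Z_{\lambda^*}$, this step solves both problems in (8) at once. By Theorem 5 and Lemma 7, it is unbounded exactly when $\lambda^*=\max\Lambda$. Otherwise Step 3 moves to the adjacent interval, by Theorem 6. The algorithm therefore visits every invariancy interval to the right of its starting point and then stops.

## 5. The Case of Linear Optimization

If $Q=0$, the constraints of $P_\pi$ on $x$ and on $(y,s)$ have only $\lambda$ in common. So $\overline\Lambda(\pi)$ is the intersection of a primal and a dual interval. For $d\in D_\pi$, identities (2) and (4) give $\triangle c^T\xi=\triangle b^T\eta$, and hence

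$$q_\pi''=2\triangle c^T\xi=2\triangle b^T\eta .$$

Together with (6) and (8), this recovers the formulas in Section 5 of GRT.

## 6. Illustrative Example

By Theorem 4, a jump of $\phi'$ or $\phi''$ can occur only at a transition point. Theorem 14 of GRT also asserts the converse. To see that the converse fails, consider

$$\min\{\lambda(x_1-x_2)+\tfrac12(x_1^2+x_2^2):\ x_1-x_2=\lambda,\ x\ge0\}.$$

Here $Q$ is the identity, $\triangle b=1$, $\triangle c=(1,-1)^T$ and $\Lambda=\mathbb R$. The dual equations read $s_1=\lambda+x_1-y$ and $s_2=-\lambda+x_2+y$. Each $Z_\lambda$ is a single point:

| | $x$ | $y$ | $s$ | $\mathcal B$ | $\mathcal N$ | $\mathcal T$ |
|---|---|---|---|---|---|---|
| $\lambda<0$ | $(0,-\lambda)$ | $2\lambda$ | $(-\lambda,0)$ | $\{2\}$ | $\{1\}$ | $\emptyset$ |
| $\lambda=0$ | $(0,0)$ | $0$ | $(0,0)$ | $\emptyset$ | $\emptyset$ | $\{1,2\}$ |
| $\lambda>0$ | $(\lambda,0)$ | $2\lambda$ | $(0,\lambda)$ | $\{1\}$ | $\{2\}$ | $\emptyset$ |

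Thus $0$ is a transition point, although $\phi(\lambda)=\frac32\lambda^2$ on the whole line.

The change of partition is still detected by Theorem 6. At $\lambda^*=0$, problem (10) has the unique solution $\xi=(1,0)$, $\eta=2$, $\rho=(0,1)$. It gives $\overline{\mathcal B}=\{1\}$, $\overline{\mathcal N}=\{2\}$ and $\phi''_+(0)=3$.

## 7. Conclusions

For CQO problems with one parameter in the right-hand side and the linear objective term, parts (A)–(D) follow from a few elementary steps. Translating a solution identifies the invariancy intervals. Taylor's formula within one interval gives the quadratic pieces. The same formula, applied in both directions between a point and the adjacent interval, gives the derivative formula and the solutions that continue into that interval. The auxiliary quadratic problem then describes the directions in which they continue. As the example shows, transition points cannot always be read off from the optimal value function.
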